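# OPTIMAL RESPONSE TRANSFORMATION WITH MANY COLLINEAR COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Transformed partial least squares selects a transformation of the response without first estimating the regression coefficients. We determine how far this can be carried in the model $h(Y)=\beta^TX+\varepsilon$. The increasing function $h$ and the error law are unknown, the error variance is bounded relative to that of $\beta^TX$, and $h$ is estimated uniformly on a central quantile range, up to location and scale. For $p$ normal covariates with an unknown covariance matrix of bounded condition number, the minimax error is of order $\min(1,n^{-1/2}+p^{1/2}/n)$. Thus, without sparsity, $h$ is root-$n$ estimable when $p$ is proportional to $n$, and consistently estimable if and only if $p=o(n^2)$. An explicit rank estimator based on the first partial least squares direction attains this rate. Our main theorem covers normal covariates and an arbitrary set of covariance-coefficient pairs whose matrices have a common range. Up to constant factors in the error and in the sample size, the minimax error is $(1+K)^{-1/2}$, where $e^{-K}$ is the smallest level at which an ordinary linear regression over the same set can be detected with power 0.9.

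**Key words and phrases:** Collinearity, dimension reduction, inverse regression, minimax rate, partial least squares regression, signal detection, transformation.

## 1. Introduction

A study of crop yields, with 33 years of data on 17 strongly correlated weather variables, led Zhu, Zhu and Li (2007) to a regression in which nonlinearity, collinearity and dimensionality occur together. Their transformed partial least squares (TPLS) first transforms each response, by a criterion that involves neither the coefficients nor an inverse covariance matrix. It then fits a linear model by partial least squares (PLS). Their consistency theorem for the first step requires $p=o(n^{1/3})$ at the least, and they left optimal rates and high-dimensional covariates for further study. Behind both questions is a more basic one. Can the scale on which a regression is linear be found when the regression itself cannot be estimated, and what decides this?

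For fixed $p$ the transformation is well understood. Cook and Weisberg (1994) recovered it graphically, and He and Shen (1997) used splines. Horowitz (1996), Ye and Duan (1997) and Chen (2002) obtained root-$n$ estimators with an unknown error law, each starting from an estimate of the coefficients. For large $p$, Tan (2016) estimated the coefficients under sparsity. Without sparsity, cumulative slicing (Zhu, Zhu and Feng (2010)) estimates their direction consistently only when $p/n\to0$; see Wang, Yu and Zhu (2021). Sawaya, Uematsu and Imaizumi (2024) estimated the mean function of a single-index model with normal covariates and $p$ proportional to $n$. Their target differs from ours, and their rate is logarithmic.

The closest results concern one number, the explained variance of a linear model. When the covariance matrix is known, it is estimable at the rate $n^{-1/2}+p^{1/2}/n$ (Dicker (2014), Verzelen and Gassiat (2018)). When the matrix is unknown, Kong and Valiant (2018) showed that consistency requires $n\ge p^{1-o(1)}$, even with a bounded condition number.

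In this article we show that the whole transformation is estimable at the first of these rates without knowing the matrix, when the covariates are normal and the condition number is bounded. The reason is that any direction correlated with the index, however weakly, identifies the transformation. We then characterize the optimal rate for an arbitrary set of normal covariate laws and coefficient vectors, provided the covariance matrices have a common range. The rate is determined by the difficulty of detecting an ordinary linear regression over that set. No convexity or sparsity is assumed, and the signal-to-noise ratio need not be small.

Section 2 sets out the model and its relation to TPLS. Section 3 gives the explicit estimator, Section 4 the general theorem, and Section 5 the resulting rates for several classes. Section 6 discusses limitations. All proofs are in the Appendix.

## 2. The Model and The Target of Transformation

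Let $Y$ be one component of the response. We observe $n$ independent copies of $(X,Y)$, with
$$h(Y)=Z+\varepsilon,\qquad Z=\beta^T(X-\nu). \tag{2.1}$$
Here $\nu=EX$, the error $\varepsilon$ is independent of $X$, and $h$ is a continuous, strictly increasing map of an interval onto the real line. The matrix $\Sigma=\mathrm{Cov}(X)$ may be singular, and the scale is fixed by $\beta^T\Sigma\beta=1$. Write $X=\nu+\Sigma^{1/2}W$, with $EW=0$ and $\mathrm{Cov}(W)=I_p$. Then $Z=\gamma^TW$ for the unit vector $\gamma=\Sigma^{1/2}\beta$.

Let $F$ and $Q$ be the distribution and quantile functions of $U=h(Y)$, and let $G$ be the distribution function of $Y$. An affine change of $h$ preserves linearity. We therefore fix $0<\tau<1/2$ and take as target
$$h^*(y)=\frac{h(y)-Q(\tau)}{Q(1-\tau)-Q(\tau)},\qquad\text{truncated to }[0,1].$$
Two conditions, with a constant $L$, are used.

**(C1)** $U$ has an $L$-Lipschitz density $f$, and $\ell(s):=f(Q(s))\ge1/L$ for $\tau/2\le s\le1-\tau/2$.

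**(C2)** $\|E\{WI(U>u)\}-f(u)\gamma\|\le Ln^{-1/2}$ for all $u$.

**Proposition 1.** *(a) If $X$ is normal and $\mathrm{Var}(\varepsilon)\le\sigma^2$, then (C1) and (C2) hold with $L$ depending only on $\sigma$ and $\tau$. The left side of (C2) is zero.*

*(b) Suppose the $W_j$ are independent with $E|W_j|^3\le L_1$, and $\varepsilon$ has an $L_2$-Lipschitz density. Then the left side of (C2) is at most $L_2(1+L_1/2)(\sum_j\gamma_j^4)^{1/2}$.*

Part (b) yields (C2) when $\sum_j\gamma_j^4=O(1/n)$, for example when the signal is spread evenly over at least $n$ coordinates.

For a function $m$ of constant sign on $[\tau,1-\tau]$, define
$$H_m(s)=\int_\tau^s\frac{du}{m(u)}\Big/\int_\tau^{1-\tau}\frac{du}{m(u)},\qquad\tau\le s\le1-\tau, \tag{2.2}$$
extended by 0 on the left and by 1 on the right. Since $Q'=1/\ell$, we have $h^*=H_\ell\circ G$. So $\ell$ is needed only up to a constant factor. By (C2), every direction $b$ with $b^T\Sigma\beta\ne0$ supplies such a multiple:
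$$\mathrm{Cov}\{b^TX,I(G(Y)>s)\}\approx(b^T\Sigma\beta)\,\ell(s),$$
with equality for normal $X$. This is an averaged form of the derivative identity of Horowitz (1996). Its left side is the curve used in cumulative slicing.

**Remark 1.** TPLS maximizes $\|\mathrm{Cov}(k(Y),X)\|^2$ over functions $k$ of unit variance. For normal $X$, this covariance is $\Sigma\beta\,\mathrm{Cov}(k(Y),Z)$. Hence the maximizer is proportional to $E(Z|Y)=-(f'/f)(h(Y))$, the inverse regression curve of Chen and Li (1998). It is affine in $h$ only when $U$ is normal, which by Cramér's theorem forces $\varepsilon$ to be normal. Formula (2.2) uses the same covariances but recovers $h$ for any error law.

## 3. Estimation of The Transformation

### 3.1. Transformation from a given direction

Let $X_{[1]},\dots,X_{[n]}$ be the covariate vectors in increasing order of the response. Put
$$\hat m_b(s)=\frac1n\sum_{i>\lceil ns\rceil}b^T(X_{[i]}-\bar X),\qquad\hat h_b=H_{\hat m_b}\circ G_n, \tag{3.1}$$
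where $G_n$ is the empirical distribution function of $Y$. If $\hat m_b$ vanishes or changes sign on $[\tau,1-\tau]$, replace it by a constant. There are no knots or bandwidths to choose.

**Theorem 1.** *Assume (C1) and (C2). Let $b$ be fixed, with $\rho=\mathrm{Corr}(b^TX,Z)\ne0$. Then*
$$E\|\hat h_b-h^*\|_\infty\le\frac{C}{|\rho|\sqrt n},$$
*where $C$ depends only on $L$ and $\tau$.*

A poor direction therefore inflates the error without preventing consistency, as long as $n\rho^2\to\infty$.

### 3.2. Transformation from the PLS direction

Let $n\ge4$ and $n_1=\lfloor n/4\rfloor$. From the first $2n_1$ observations compute
$$\hat b=\frac1{n_1}\sum_{i=1}^{n_1}\mathrm{sign}(Y_{2i}-Y_{2i-1})(X_{2i}-X_{2i-1}).$$
This is a rank version of the first PLS weight vector. Let $\hat h_{PLS}$ be (3.1), computed with $b=\hat b$ from the remaining observations. Write $\kappa_j=\beta^T\Sigma^j\beta$.

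**Theorem 2.** *Assume (C1) and (C2). For every $p$, $\Sigma$ and $\beta$,*
$$E\|\hat h_{PLS}-h^*\|_\infty\le\frac C{\kappa_2}\Big\{\sqrt{\frac{\kappa_3}n}+\frac{\sqrt{\mathrm{tr}\,\Sigma^2}}n\Big\}, \tag{3.2}$$
*where $C$ depends only on $L$ and $\tau$.*

The estimator uses no information on $\Sigma$, and it takes $O(np+n\log n)$ operations.

## 4. The Optimal Rate

From now on $X$ is normal, and $\sigma>0$ is fixed but arbitrary. Let $\Theta$ be a nonempty set of pairs $\theta=(\Sigma,\beta)$ with $\beta^T\Sigma\beta=1$. It describes what is known about the collinearity and the coefficients.

The minimax error $R_n(\Theta)$ is the infimum of those $\delta$ for which some estimator satisfies
$$P(\|\hat h-h^*\|_\infty>\delta)\le1/4$$
for every $\theta\in\Theta$, every $\nu$ and $h$, and every error law with variance at most $\sigma^2$.

We compare this with a problem in which there is no transformation. From $n$ copies of $(X,V)$, with $X\sim N(0,\Sigma)$ and an independent $e\sim N(0,1)$, test
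$$H_0:V=e\qquad\text{against}\qquad H_1:V=a\beta^TX+\sqrt{1-a^2}\,e. \tag{4.1}$$
Let $K_n^a(\Theta)$ be the supremum of those $K\ge0$ for which some test has level $e^{-K}$ and power at least 0.9 at every $\theta\in\Theta$. It is nondecreasing in $n$. Write $K_n$ for its value at $a^2=1/2$, and set $K_0=0$.

**Theorem 3.** *Let the covariates be normal, and let the matrices in $\Theta$ have a common range, as they do when all are nonsingular. There are positive constants $c,C$ and an integer $D$, depending only on $\sigma$ and $\tau$, such that for all $n$,*
$$\frac c{\sqrt{1+K_{Dn}(\Theta)}}\ \le\ R_n(\Theta)\ \le\ \frac C{\sqrt{1+K_{\lfloor n/D\rfloor}(\Theta)}}. \tag{4.2}$$

Up to constants, estimating the transformation to accuracy $\delta$ takes as many observations as detecting a linear regression at level $\exp(-1/\delta^2)$. The constants do not involve $p$ or $\Theta$.

**Remark 2.** Neither inequality follows from the usual reduction of estimation to testing, since the null hypothesis in (4.1) is not a member of (2.1). For the upper bound, we turn an arbitrary test into a statistic that measures the logarithm of a correlation. For the lower bound, we show that the data carry no more information about the shape of $h$ than evidence against independence. The proof borrows three ideas:

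- a gradient bound for Gaussian smoothing (Bakry, Gentil and Ledoux (2014));
- the two-copy calculation for random projections (Diaconis and Freedman (1984));
- interpolation between observation schemes (see Barbier, Krzakala, Macris, Miolane and Zdeborová (2019)).

## 5. Rates for Some Covariate Structures

The covariates remain normal. Constants in $\asymp$ depend only on $\sigma$ and $\tau$ unless stated otherwise. Our first result shows that the PLS direction is optimal for three classes without sparsity.

**Corollary 1.** *(a) Let $\Theta$ contain all pairs in dimension $p$ for which $\Sigma$ has condition number at most $\omega$. Then, with constants depending also on $\omega$,*
$$R_n(\Theta)\asymp\min(1,\ n^{-1/2}+p^{1/2}/n).$$

*(b) For $1\le\alpha_1\le\alpha_2^{1/2}$, let $\Theta$ contain all pairs, in any dimension, with $\kappa_3\le\alpha_1\kappa_2^2$ and $\mathrm{tr}\,\Sigma^2\le\alpha_2\kappa_2^2$. Then*
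$$R_n(\Theta)\asymp\min\{1,\ (\alpha_1/n)^{1/2}+\alpha_2^{1/2}/n\}.$$

*(c) Let $\Sigma=\Sigma_n$ be any sequence of nonzero covariance matrices, with effective rank $d_n=(\mathrm{tr}\,\Sigma)^2/\mathrm{tr}\,\Sigma^2$. Let $\Theta_n$ contain all $(\Sigma,\beta)$ with $\kappa_2\ge\mathrm{tr}\,\Sigma^2/\mathrm{tr}\,\Sigma$. Then $R_n(\Theta_n)\to0$ if and only if $d_n=o(n^2)$.*

*In each case the upper bound is attained by $\hat h_{PLS}$.*

Part (b) says that both terms in (3.2) are necessary. The threshold for $\kappa_2$ in (c) is its value when $\beta$ loads equally on all principal axes. For such coefficients collinearity helps, because it lowers the effective rank.

Next let $n(\delta)=\min\{n:R_n(\Theta)\le\delta\}$.

**Corollary 2.** *There is $\delta_0>0$, depending only on $\sigma$ and $\tau$, such that the following hold for $\delta\le\delta_0$.*

*(a) If $\Theta$ contains all pairs with a nonsingular $p\times p$ matrix, then $n(\delta)\asymp\delta^{-2}+p$.*

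*(b) If $\Sigma=I_p$ and $\beta$ has at most $k$ nonzero entries, $1\le k\le p$, then*
$$n(\delta)\asymp\delta^{-2}+k\log\Big(1+\frac{\sqrt p}{k\delta}\Big).$$

By comparison, Corollary 1(a) gives $n(\delta)\asymp\delta^{-2}+\sqrt p/\delta$ for small $\delta$. Unrestricted collinearity thus raises the cost of dimension from $\sqrt p/\delta$ to $p$.

## 6. Further Discussion

For a multivariate response, the results apply to each component that satisfies (2.1). The components may have different coefficients and dependent errors. The estimator (3.1) can then serve as the first step of TPLS.

Several restrictions remain. We treat increasing transformations on a central quantile range, and not their tails. Theorem 3 uses normality in an essential way, although Theorem 2 does not. The estimator constructed for Theorem 3 depends on $\Theta$ and $\sigma$, and it need not be computationally feasible. Sharp constants and the finite-sample behavior of $\hat h_{PLS}$ are not studied here.

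## Appendix

Constants $c$ and $C$ may change from line to line. We write $\phi$ for the standard normal density, $z$ for a standard normal vector, $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and $\|\cdot\|_F$ for the Frobenius norm. KL and $\chi^2$ denote the usual divergences.

**Proof of Proposition 1.** (a) We may center $\varepsilon$. Then $f(u)=E\phi(u-\varepsilon)$, so $|f'|\le1$. Chebyshev's inequality gives $f(u)\ge\frac34\phi(|u|+2\sigma)$, and also $Q(s)^2\le2(1+\sigma^2)/\tau$ on the range in (C1). The part of $W$ orthogonal to $\gamma$ is independent of $U$, and $E\{ZI(Z>u-\varepsilon)\}=E\phi(u-\varepsilon)=f(u)$.

(b) Let $g$ be the error density and put $Z_{-j}=Z-\gamma_jW_j$. Expanding the error distribution function about $u-Z_{-j}$ gives
$$|E\{W_jI(U>u)\}-\gamma_jEg(u-Z_{-j})|\le L_1L_2\gamma_j^2/2.$$
Moreover $|Eg(u-Z_{-j})-f(u)|\le L_2|\gamma_j|$. Sum the squares of the resulting bounds over $j$. ∎

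**Proof of Theorem 1.** Scale $b$ so that $T=b^T(X-\nu)$ has variance one, and let
$$m_n(u)=n^{-1}\sum_i(T_i-\bar T)I(U_i>u).$$
After symmetrization and ordering by $U_i$, Doob's inequality gives
$$E\sup_u\Big|n^{-1}\sum_iT_iI(U_i>u)-E\{TI(U>u)\}\Big|\le4n^{-1/2}.$$
Together with $E|\bar T|\le n^{-1/2}$ and (C2), this yields $E\sup_u|m_n(u)-\rho f(u)|\le Cn^{-1/2}$.

We have $\hat m_b(s)=m_n(U_{(\lceil ns\rceil)})$ and
$$|F(U_{(\lceil ns\rceil)})-s|\le\|G_n-G\|_\infty+1/n.$$
The right side has mean at most $Cn^{-1/2}$. By (C1), $\ell$ is $L^2$-Lipschitz on $[\tau/2,1-\tau/2]$. Hence
$$E\min\Big\{1,\sup_{\tau\le s\le1-\tau}|\hat m_b(s)/\rho-\ell(s)|\Big\}\le\frac C{|\rho|\sqrt n}. \tag{A.1}$$

On this range $1/L\le\ell\le\sqrt L$, so $H_\ell$ is Lipschitz. For any $m$ lying between two positive constants, (2.2) gives
$$\|H_m\circ G_n-h^*\|_\infty\le C\int_\tau^{1-\tau}|m-\ell|\,ds+C\|G_n-G\|_\infty. \tag{A.2}$$
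Apply this to $m=\hat m_b/\rho$ when the supremum in (A.1) is at most $1/(2L)$. Otherwise bound the loss by one. ∎

**Proof of Theorem 2.** Let $P_i=\mathrm{sign}(U_{2i}-U_{2i-1})(W_{2i}-W_{2i-1})$, with average $\bar P$. Then $\hat b=\Sigma^{1/2}\bar P$, and the correlation in Theorem 1 is
$$\rho=\gamma^T\Sigma\bar P/\|\Sigma\bar P\|.$$
We have $EP_iP_i^T=2I_p$. Averaging (C2) over an independent copy of $U$ gives $\|EP_i-4\iota\gamma\|\le4Ln^{-1/2}$. Here $\iota=\int f^2$ lies between $(1-\tau)/L$ and $\sqrt L$.

Since $\gamma^T\Sigma\gamma=\kappa_2$ and $\|\Sigma\gamma\|^2=\kappa_3$,
$$E|\gamma^T\Sigma\bar P-4\iota\kappa_2|\le C\sqrt{\kappa_3/n},\qquad E\|\Sigma\bar P\|\le C\{\sqrt{\kappa_3}+\sqrt{\mathrm{tr}\,\Sigma^2/n}\}.$$
The event $\gamma^T\Sigma\bar P<2\iota\kappa_2$ therefore has probability at most $C\sqrt{\kappa_3/n}/\kappa_2$. Outside it, $1/|\rho|\le\|\Sigma\bar P\|/(2\iota\kappa_2)$. Apply Theorem 1 conditionally on $\hat b$. ∎

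The proof of Theorem 3 needs four lemmas. We use the standard facts that a 1-Lipschitz function $S$ satisfies $\mathrm{Var}\,S(z)\le1$ and $P\{S(z)\le ES(z)-t\}\le e^{-t^2/2}$. Define the Gaussian smoothing operator
$$\mathcal P_\rho\varphi(v)=E\varphi(\rho v+\sqrt{1-\rho^2}\,z).$$

**Lemma 1.** *Let $\varphi:\mathbb R^N\to[0,1]$ have $w=E\varphi(z)>0$, and let $\rho$ range over $[0,2^{-1/2}]$. Then*

*(i) $\{\log(1/\mathcal P_\rho\varphi)\}^{1/2}$ is 1-Lipschitz;*

*(ii) $E\log\{1/\mathcal P_\rho\varphi(z)\}\le C\{1+\log(1/w)\}$;*

*(iii) $E\sup_\rho\{\mathcal P_\rho\varphi(z)\}^2\le2w$.*

**Proof.** The gradient of $\log\mathcal P_\rho\varphi(v)$ is $\rho(1-\rho^2)^{-1/2}$ times the mean of a law whose density relative to $N(0,I)$ is at most $1/\mathcal P_\rho\varphi(v)$. By Jensen's inequality, that mean has norm at most $[2\log\{1/\mathcal P_\rho\varphi(v)\}]^{1/2}$. This gives (i).

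Next, $\mathcal P_\rho\varphi(z)\ge w/2$ with probability at least $w/2$. By concentration, the function in (i) has mean at most $(1+\sqrt2)\{\log(2/w)\}^{1/2}$. Its variance is at most one, so (ii) follows.

Finally, let $\varphi_k$ be the Hermite component of $\varphi$ of degree $k$. Then
$$\sup_\rho\mathcal P_\rho\varphi\le\sum_k2^{-k/2}|\varphi_k|\le\Big(2\sum_k\varphi_k^2\Big)^{1/2},$$
and $E\varphi^2\le w$ gives (iii). ∎

In the next three lemmas, $\mathbf X$ is an $N\times p$ matrix with independent $N(0,\Sigma)$ rows, and $\mathbf Z=\mathbf X\beta$ has entries $Z_i$. Fix $0<a<1$. A *weak label* of row $i$ is a variable $a'Z_i+(1-a'^2)^{1/2}e_i$, where $a'=a/2$ and the $e_i$ are independent standard normal.

**Lemma 2.** *There are a finitely supported prior on $\Theta$ and a law $\Pi$ for $(\theta,\mathbf X)$ with the following properties.*

*(i) $\Pi$ has density at most 10 relative to the joint law generated by the prior.*

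*(ii) $\Pi$ is invariant under $\mathbf X\mapsto O\mathbf X$ for every orthogonal $O$.*

*(iii) If $P_{\mathbf X}$ is the law, under $\Pi$, of $N$ weak labels given $\mathbf X$, then*
$$E_\Pi\,\mathrm{KL}\{P_{\mathbf X}\,\|\,N(0,I_N)\}\le K_N^a+C.$$

**Proof.** Put $K=K_N^a+1$. The common range makes the family dominated. The tests of level $e^{-K}$ form a convex, weak-star compact set, on which the power at each $\theta$ is continuous and linear. None has power at least 0.9 throughout $\Theta$. By the minimax theorem (Sion (1958)), there is a finitely supported prior under which all of them have average power below 0.9.

Under this prior and $H_1$, let $\Lambda$ be the density of the response vector $\mathbf V$ given $\mathbf X$, relative to $N(0,I_N)$. Let $B=\{\Lambda\le e^K\}$. Rejecting outside $B$ is a test of level $e^{-K}$, so $P(B)>0.1$. Set $w=P(B|\theta,\mathbf X)$, and give $\Pi$ the density $w/P(B)$. Then (i) and (ii) hold.

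The vector $\mathbf V'=\mathbf V/2+\sqrt3z/2$ consists of weak labels. Put $w'=P(B|\theta,\mathbf X,\mathbf V')$. Given $(\theta,\mathbf X)$, the normal vectors $\mathbf V$ and $\mathbf V'$ have coordinatewise correlation at most $1/2$. Lemma 1(ii) therefore gives
$$E\{\log(1/w')\,|\,\theta,\mathbf X\}\le C\{1+\log(1/w)\}.$$

Let $\tilde P_{\mathbf X}$ be the law of $\mathbf V'$ given $\mathbf X$ and $B$. Its density relative to $N(0,I_N)$ is at most $e^K/P(B|\mathbf X)$, because the passage from $\mathbf V$ to $\mathbf V'$ preserves $N(0,I_N)$. Both $P_{\mathbf X}$ and $\tilde P_{\mathbf X}$ are mixtures with weights $\Pi(\theta|\mathbf X)$, and the density ratio of corresponding components is $w/w'$. By joint convexity of KL,
$$E_\Pi\mathrm{KL}\{P_{\mathbf X}\|N(0,I_N)\}\le K+E_\Pi\log\frac1{P(B|\mathbf X)}+C\Big(1+E_\Pi\log\frac1w\Big).$$
Each of the last two expectations is at most 10, since $x\log(1/x)\le1$. ∎

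For a conditional density $k(v|x)$, put $q(v)=\int k(v|x)\phi(x)dx$ and $\psi(x,v)=k(v|x)/q(v)$. Call $k$ *regular* if, for some $\kappa<1/2$,
$$\int\{\psi(x,v)^2+(\partial_x\psi(x,v))^2\}q(v)\,dv\le Ce^{\kappa x^2}.$$
The next lemma says that one observation from a regular $k$ is worth at most a bounded number of weak labels.

**Lemma 3.** *Let $k$ be regular. There are constants $D$ and $C$, depending only on $k$ and $a$, such that the following holds for $N\ge Dn$. Under $\Pi$, draw $V_i$ from $k(\cdot|Z_i)$, independently for $i\le n$. Let $q_i$ be the conditional density of $V_i$ given $\mathbf X$ and the other $V_j$. Then*
$$E\,\mathrm{KL}\{\mathrm{law}(V_1,\dots,V_n|\mathbf X)\,\|\,q^{\otimes n}\}\le\sum_{i\le n}E\chi^2(q_i\|q)\le C(1+K_N^a).$$

**Proof.** The first inequality follows from the chain rule, convexity of KL, and $\mathrm{KL}\le\chi^2$.

Let $\mathcal F$ consist of $\mathbf X$, labels from $k$ for $j$ rows, and weak labels for $l$ other rows. Let $\Psi(j,l)$ be the expected KL divergence of the law of these labels given $\mathbf X$ from $q^{\otimes j}\otimes\phi^{\otimes l}$. For a further row with index value $Z_*$, define
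$$\chi(j,l)=E\int[E\{\psi(Z_*,v)|\mathcal F\}-1]^2q(v)\,dv,\qquad e(j,l)=E\{E(Z_*|\mathcal F)\}^2.$$
Put $\Delta(j,l)=\Psi(j,l+1)-\Psi(j,l)$. The chain rule gives
$$\Psi(j+1,l)-\Psi(j,l)\le\chi(j,l),\qquad\Delta(j,l)\ge a'^2e(j,l)/2.$$
The second bound holds because the KL divergence of any law from $N(0,1)$ is at least half its squared mean. By exchangeability and convexity, $\Delta$ and $e$ are nondecreasing in $l$.

*Step 1.* We claim that, for $j+l\le N/2$,
$$\chi(j,l)\le C\{e(j,l+1)+1/N\}. \tag{A.3}$$
Let $\mathbf Z_0$ contain the index values of the unlabeled rows. Its dimension is between $N/2$ and $N$. Put
$$\zeta=\mathbf Z_0/\|\mathbf Z_0\|,\quad M=E(\zeta\zeta^T|\mathcal F),\quad\mu_1=E\|E(\zeta|\mathcal F)\|^2,\quad\mu_2=E\|M\|_F^2.$$
Since $\mathrm{tr}\,M=1$, we have $\mu_2\ge1/N$ and $\|M\|_F\le1$.

By Lemma 2(ii), in computing $\chi$ and $e$ we may replace the index values of two unlabeled rows by $\xi_1=u_1^T\mathbf Z_0$ and $\xi_2=u_2^T\mathbf Z_0$, for any orthonormal $u_1,u_2$. Obtain these vectors by Gram-Schmidt orthogonalization of independent standard normal vectors $x_1,x_2$, which are independent of everything else and are added to the conditioning. Put $\xi_i^\circ=x_i^T\zeta$.

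By Lemma 2(i), the law of $\mathbf Z_0$ has density at most 10 relative to the standard normal law. Thus $\|\mathbf Z_0\|$ and the Gram-Schmidt normalizers differ from the square root of the dimension by $O(1)$ in every $L^r$. Also $\|u_i^T\zeta\|_r=O(N^{-1/2})$. It follows that
$$\|\xi_i-\xi_i^\circ\|_r\le C_rN^{-1/2}\qquad(i=1,2;\ r<\infty). \tag{A.4}$$
Regularity, Hölder's inequality and (A.4) give
$$E\int\{\psi(\xi_1,v)-\psi(\xi_1^\circ,v)\}^2q(v)\,dv\le C/N.$$

Expand $\psi(\cdot,v)$ in orthonormal Hermite polynomials, with coefficients $c_r(v)$ and $c_0=1$. If $\tilde\zeta$ is a conditionally independent copy of $\zeta$ given $\mathcal F$, then
$$E[E\{\psi(\xi_1^\circ,v)|\mathcal F,x_1\}-1]^2=\sum_{r\ge1}c_r(v)^2E(\zeta^T\tilde\zeta)^r\le(\mu_1+\mu_2)\sum_{r\ge1}c_r(v)^2.$$
Integrating against $q$ and using regularity, we get $\chi(j,l)\le C(\mu_1+\mu_2+1/N)$.

It remains to bound $\mu_1$ and $\mu_2$. Since $E(\xi_1^\circ|\mathcal F,x_1)=x_1^TE(\zeta|\mathcal F)$, (A.4) gives $\mu_1\le2e(j,l)+C/N$.

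For $\mu_2$, let $V'$ be a weak label of $\xi_2$, and put $T=(x_1^TMx_2)V'$. We have $E(\xi_1^\circ\xi_2^\circ x_1^TMx_2)=\mu_2$ and $\|x_1^TMx_2\|_2^2=\mu_2$. Hence, by (A.4),
$$E(\xi_1T)\ge a'\mu_2-C\sqrt{\mu_2/N}.$$
Given $\mathcal F$ and $\zeta$, the $L^4$ norm of $x_1^TMx_2$ is at most $C\|M\|_F$, and $\xi_2^\circ$ is standard normal. Using (A.4) again,
$$\|T\|_2\le C\sqrt{\mu_2}+CN^{-1/2}\le C\sqrt{\mu_2}.$$
Now $T$ depends only on $\mathcal F,x_1,x_2$ and $V'$, so $E(\xi_1T)\le e(j,l+1)^{1/2}\|T\|_2$. Therefore $\mu_2\le C\{e(j,l+1)+1/N\}$, and (A.3) follows.

*Step 2.* By (A.3), there is an integer $A$ with $\chi(j,l)\le A\{\Delta(j,l+1)+1/N\}$. Monotonicity of $\Delta$ then gives
$$\Psi(j+1,l)\le\Psi(j,l+1)+A\Delta(j,l+1)+A/N\le\Psi(j,l+1+A)+A/N.$$
Take $D=2(A+2)$, so that this inequality can be iterated from $(n-1,n+1)$ down to $j=0$. We obtain
$$n\chi(n-1,0)\le A\{\Psi(n-1,n+1)+1\}\le A\{\Psi(0,(A+2)n)+2\}.$$
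The left side is $\sum_iE\chi^2(q_i\|q)$. By Lemma 2(iii), the right side is at most $C(1+K_N^a)$. ∎

**Lemma 4.** *For fixed $0<a<1$, there are constants $C$ and $D$ with $K_n\le C(1+K_{Dn}^a)$.*

**Proof.** Let $k$ be the conditional density under $H_1$ in (4.1), with squared correlation $1/2$. A Gaussian integral shows that $k$ is regular for any $\kappa\in(1/3,1/2)$.

Take a test based on $n$ observations, with level $e^{-K}$ and power at least 0.9. Apply it to two independent samples, and reject if either application rejects. The new test has level $2e^{-K}$ and power at least 0.99.

Now accept whenever the null rejection probability given the design exceeds $200e^{-K}$. The design has the same law under both hypotheses, so this costs at most 0.01 in power. Under $\Pi$, the resulting test has power at least 0.8, by Lemma 2(i). By data processing, the KL divergence in Lemma 3, with $2n$ in place of $n$, is at least $0.8(K-\log200)-\log2$. Lemma 3 completes the proof. ∎

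**Proof of Theorem 3, lower bound.**

*Step 1: a path of models.* Let $g_0$ be the logistic density with scale $\lambda=\sigma/3$, and put
$$g_1(x)=\tfrac23g_0(x+\lambda)+\tfrac13g_0(x-2\lambda),\qquad g_t=(1-t)g_0+tg_1,\quad0\le t\le1.$$
Let $V=Z+\eta$ and $U_t=V+\eta_t$, where $\eta\sim g_0$ and $\eta_t\sim g_t$ are independent. Let $F_t,f_t,Q_t$ be the distribution, density and quantile functions of $U_t$, and put $Y=F_t(U_t)$.

This is model (2.1), with $\nu=0$, $h=Q_t$ and error variance at most $(2\pi^2/3+2)\lambda^2\le\sigma^2$. Denote its target by $h_t^*$. For every $t$, the response $Y$ is uniform on $(0,1)$.

Each $F_t$ is a normal convolution, so $Q_t$ is real analytic on $(0,1)$. If $h_0^*=h_1^*$, then $Q_1$ would be an affine function of $Q_0$ on all of $(0,1)$. This is impossible, because $U_0$ is symmetric and $U_1$ has a nonzero third cumulant. Thus
$$c_0:=\|h_1^*-h_0^*\|_\infty>0,$$
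and $c_0$ depends only on $\sigma$ and $\tau$.

Let $q$ be the density of $V$. The density of $Y$ given $V=v$ is
$$\omega_t(y|v)=g_t(Q_t(y)-v)/f_t(Q_t(y)).$$
Since $\log g_0$ is $1/\lambda$-Lipschitz, the ratios $g_1/g_t$, $g_0/g_t$ and $g_t'/g_t$ are bounded. The same holds for the $f_t$, and $|F_1-F_0|\le Cf_t$. In particular $\partial_tQ_t$ is bounded. Hence the score $s_t=\partial_t\log\omega_t$ is bounded uniformly in $t,y,v$. It satisfies
$$\int\partial_t\omega_t(y|v)\,dy=0,\qquad\int\partial_t\omega_t(y|v)\,q(v)\,dv=0, \tag{A.5}$$
the second identity because $Y$ is uniform for every $t$.

The density $k(v|x)=g_0(v-x)$ is regular, since $\psi+|\partial_x\psi|\le Ce^{|x|/\lambda}$.

*Step 2: the information on $t$.* Take $a^2=1/2$, $N=Dn$ and the law $\Pi$ of Lemma 2. Let $P_t$ be the law of $(\mathbf X,Y_1,\dots,Y_n)$. The last $N-n$ rows of $\mathbf X$ are extra information. For any event $B$,
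$$\frac d{dt}P_t(B)=\sum_{i\le n}E_t\{I_B\,s_t(Y_i|V_i)\}.$$

Let $V_{-i}$ denote the $V_j$ with $j\ne i$. For a large constant $C_0$, let $\mathcal E_i$ be the event that $P(|Z_i|\le C_0\,|\,\mathbf X,V_{-i})\ge1/2$.

- On $\mathcal E_i$ we have $q_i\ge cq$ everywhere.
- Outside $\mathcal E_i$, the set $\{|v|>C_0/2\}$ has $q_i$-probability at least 0.4 and $q$-probability at most 0.1. Hence $\chi^2(q_i\|q)\ge1/3$.

The weights $w_i=1-I_{\mathcal E_i}q(V_i)/q_i(V_i)$ therefore satisfy $Ew_i^2\le CE\chi^2(q_i\|q)$.

Given $\mathbf X$, $V_{-i}$ and $Y_{-i}$, the pair $(V_i,Y_i)$ has density $q_i(v)\omega_t(y|v)$. The event $B$ does not involve $V_i$. By the second identity in (A.5),
$$E_t\{I_B\,s_t(Y_i|V_i)(1-w_i)\}=0.$$
We may thus insert $w_i$ into the $i$th term of the derivative. Given $\mathbf X$ and all the $V_i$, the variables $w_is_t(Y_i|V_i)$ are independent, and they have mean zero by the first identity in (A.5). The Cauchy-Schwarz inequality and Lemma 3 give
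$$\Big|\frac d{dt}P_t(B)\Big|\le C\Big(\sum_iEw_i^2\Big)^{1/2}\le C\sqrt{1+K_{Dn}}. \tag{A.6}$$

*Step 3: conclusion.* Let $\delta>R_{n'}(\Theta)$ and $n=41n'$. Take the pointwise median of 41 independent copies of an estimator that attains $\delta$. By Hoeffding's inequality, its error exceeds $\delta$ with probability at most 0.01 in every model. By Lemma 2(i), that probability is at most 0.1 under every $P_t$.

Consequently, $\|h_t^*-h_{t'}^*\|_\infty>2\delta$ implies that $P_t$ and $P_{t'}$ are at total variation distance at least 0.8. By (A.6), we can divide $[0,1]$ into at most $C\sqrt{1+K_{Dn}}$ intervals whose endpoints are at distance less than 0.8. The triangle inequality gives $c_0\le2C\delta\sqrt{1+K_{41Dn'}}$, as required. ∎

**Proof of Theorem 3, upper bound.** Let $L$ be as in Proposition 1(a). Put $a=1/(2L)$, taking $L\ge1$, and put $N=n-1$ and $K=K_N^a-1$. By Lemma 4, it suffices to prove $R_n\le CK^{-1/2}$ when $K$ exceeds a large constant. The likelihood ratio at a single $\theta$ has second moment $(1-a^2)^{-N}$ under $H_0$. Hence $K\le CN$, and $n$ is large as well.

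*Step 1: a Lipschitz statistic.* Take a test $\varphi(v,\mathbf X)$ for (4.1), based on $N$ observations, with level $e^{-K}$ and power at least 0.9. By averaging over the orthogonal group, we may assume that $\varphi(Ov,O\mathbf X)=\varphi(v,\mathbf X)$. Suppressing $\mathbf X$, define
$$\varphi^*=\sup_{0\le\rho\le2^{-1/2}}\mathcal P_\rho\varphi,\qquad S=-\{\log(1/\varphi^*)\}^{1/2},\qquad\Gamma=-ES(z).$$
By Lemma 1(i), $S$ is nonpositive and 1-Lipschitz whenever $E\varphi(z)>0$.

Let $\mathcal G$ be the event, depending on $\theta$ and $\mathbf X$, that
$$E_z\varphi(z)\le100e^{-K},\qquad E_z\varphi(a\mathbf Z+\sqrt{1-a^2}\,z)\ge\tfrac12,\qquad\big|\|\mathbf Z\|-\sqrt N\big|\le C_0.$$
For a suitable $C_0$, Markov's inequality gives $P(\mathcal G)\ge1-0.01-0.2-0.01=0.78$. Fix $\mathbf X$ in $\mathcal G$.

By Lemma 1(iii), $\varphi^*(z)\le30e^{-K/2}$ with probability above $3/4$. Since $\mathrm{Var}\,S(z)\le1$, it follows that $\Gamma\ge c\sqrt K$.

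For $2a\le r\le1$, the choice $\rho=a/r$ shows that $E\varphi^*(r\mathbf Z+\sqrt{1-r^2}\,z)\ge1/2$. So $\varphi^*\ge1/4$ at this argument with probability at least $1/3$. With $\zeta=\mathbf Z/\|\mathbf Z\|$, define
$$J(r)=ES(r\sqrt N\zeta+\sqrt{1-r^2}\,z).$$
The variance bound and the third condition in $\mathcal G$ now give
$$J(0)=-\Gamma,\qquad-C\le J(r)\le0\quad(2a\le r\le1). \tag{A.7}$$

*Step 2: measuring a correlation.* Define
$$\mathcal A(x)=\int_0^1\{\mathcal P_\rho S(x)-\mathcal P_0S(x)\}\frac{d\rho}\rho.$$
The expression in braces is $O(\rho)$ and is $\rho$-Lipschitz in $x$. So $\mathcal A$ is well defined and 1-Lipschitz.

Let $2a\le r\le1$ and $x^\circ=r\sqrt N\zeta+\sqrt{1-r^2}\,z$. Then $E\mathcal P_\rho S(x^\circ)=J(\rho r)$. By (A.7),
$$E\mathcal A(x^\circ)=\int_0^r\{J(u)-J(0)\}\frac{du}u=\Gamma(\log r+\vartheta)+O(1),$$
where $\vartheta$ depends on $(\theta,\mathbf X)$ but not on $r$.

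Now let $x$ be uniform on $\{\|x\|=\sqrt N,\ x^T\zeta=r\sqrt N\}$. Normalizing the part of $z$ orthogonal to $\zeta$ couples $x$ to $x^\circ$ with $E\|x-x^\circ\|\le C$. Since $\mathrm{Var}\,\mathcal A(x^\circ)\le1$, we obtain
$$E|\mathcal A(x)/\Gamma-\log r-\vartheta|\le CK^{-1/2}. \tag{A.8}$$

*Step 3: the estimator.* Choose an $N\times n$ matrix whose rows are orthonormal and orthogonal to the constant vector. Applied to the observed design, it gives a matrix $\mathbf X$ with independent $N(0,\Sigma)$ rows. For $\tau\le s\le1-\tau$, apply it also to the indicator vector of the responses with rank above $\lceil ns\rceil$. Rescale the result to a vector $x_s$ of length $\sqrt N$.

Put $r_s=x_s^T\zeta/\sqrt N$ and $s_n=\lceil ns\rceil/n$. Then
$$r_s=\frac{\sqrt n\,\hat m_\beta(s)}{\|\mathbf Z\|\sqrt{s_n(1-s_n)}}.$$
By (A.1) with $b=\beta$, there is an event $\mathcal G'$ of probability at least 0.99, depending only on the index values and the errors, on which
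$$\sup_s\big|r_s-\ell(s)/\sqrt{s(1-s)}\big|\le Cn^{-1/2}.$$
In particular $r_s\ge1/L=2a$ on $\mathcal G'$.

The matrix $\mathbf X-\mathbf Z(\Sigma\beta)^T$ has independent, identically distributed, centered normal rows. It is independent of the index values and the errors. Thus replacing $\mathbf X$ by $O\mathbf X$, with $O$ uniform among the orthogonal matrices that fix $\mathbf Z$, leaves the joint law unchanged.

This replacement preserves $\mathcal G$, $\Gamma$ and $\vartheta$, and it turns $\mathcal A(x_s)$ into $\mathcal A(O^Tx_s)$. The vector $O^Tx_s$ is uniform on the set in Step 2, with $r=r_s$. So (A.8) applies on $\mathcal G\cap\mathcal G'$.

Define
$$\hat\lambda(s)=\mathcal A(x_s)/\Gamma+\tfrac12\log\{s(1-s)\},$$
taking $\hat\lambda=0$ unless $0<\Gamma<\infty$. This is computable from the data and the test. The unknown $\vartheta$ cancels in differences, and $K\le Cn$. Hence, for each $s$,
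$$E\,I_{\mathcal G\cap\mathcal G'}\big|\hat\lambda(s)-\hat\lambda(1/2)-\log\{\ell(s)/\ell(1/2)\}\big|\le CK^{-1/2}.$$

Truncate $\hat\lambda(s)-\hat\lambda(1/2)$ to $[-2\log L,2\log L]$, which contains its target. Exponentiate to obtain $\tilde m(s)$, and let $\hat h=H_{\tilde m}\circ G_n$. By (A.2),
$$E\,I_{\mathcal G\cap\mathcal G'}\|\hat h-h^*\|_\infty\le CK^{-1/2}.$$
Since $P(\mathcal G\cap\mathcal G')\ge0.77$, Markov's inequality completes the proof. ∎

**Proof of Corollary 1.** We use the second moment method for regression detection, as in Ingster, Tsybakov and Verzelen (2010). Fix $\Sigma$, and let $\gamma,\tilde\gamma$ be independent draws from a prior on the permitted values of $\Sigma^{1/2}\beta$. In (4.1) with $a^2=1/2$, the mixture likelihood ratio has null second moment
$$E(1-\gamma^T\tilde\gamma/2)^{-n}\le1+Ee^{n\gamma^T\tilde\gamma}.$$
The Cauchy-Schwarz inequality and $Ee^{n\gamma^T\tilde\gamma}\ge1$ give
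$$K_n\le1+\log Ee^{n\gamma^T\tilde\gamma}\le1+n. \tag{A.9}$$
If the $|\gamma_j|$ are fixed and the signs are independent and symmetric, the logarithm is at most $n^2\sum_j\gamma_j^4/2$. Each lower bound below follows by applying Theorem 3 to a subset of $\Theta$ with one fixed $\Sigma$.

(a) Take $\gamma_j=\pm p^{-1/2}$, so that $K_n\le1+\min\{n,n^2/(2p)\}$. For the upper bound, use (3.2) with $\kappa_3/\kappa_2^2\le\omega$ and $\mathrm{tr}\,\Sigma^2/\kappa_2^2\le\omega^2p$.

(b) The upper bound is (3.2). The identity matrix of order $\lfloor\alpha_2\rfloor$ gives the lower bound $c\min(1,n^{-1/2}+\alpha_2^{1/2}/n)$, as in (a).

For $\alpha_1>1$, take $\Sigma=\mathrm{diag}(1,\eta I_{n^2})$ with $\eta=\min\{1,2(\alpha_1-1)/n^2\}$. Let $\gamma_1=\alpha_1^{-1/2}$, and let the other entries be $\pm(1-1/\alpha_1)^{1/2}/n$. Then $\alpha_1\kappa_2=1+\eta(\alpha_1-1)$, so
$$\kappa_3\le\kappa_2\le\alpha_1\kappa_2^2,\qquad\mathrm{tr}\,\Sigma^2=1+n^2\eta^2\le(\alpha_1\kappa_2)^2\le\alpha_2\kappa_2^2.$$
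These pairs belong to $\Theta$, and (A.9) gives $K_{Dn}\le1+Dn/\alpha_1+D^2/2$. This supplies the term $(\alpha_1/n)^{1/2}$.

(c) In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$, take $\gamma_j=\pm(\lambda_j/\mathrm{tr}\,\Sigma)^{1/2}$. Then $\kappa_2=\mathrm{tr}\,\Sigma^2/\mathrm{tr}\,\Sigma$ and $\sum_j\gamma_j^4=1/d_n$. Hence $R_n\ge c\min(1,\sqrt{d_n}/n)$.

Conversely, throughout $\Theta_n$ we have $\kappa_3/\kappa_2^2\le(\mathrm{tr}\,\Sigma^2)^{1/2}/\kappa_2\le\sqrt{d_n}$. So (3.2) is at most $C\{(\sqrt{d_n}/n)^{1/2}+\sqrt{d_n}/n\}$. ∎

**Proof of Corollary 2.** By Theorem 3, it suffices to find the order of the least $n$ with $K_n\ge K$, for $K\asymp\delta^{-2}$ and $K\ge2$. By (A.9), this $n$ is at least $K/2$.

(a) Suppose $n<p$. The following construction is in the spirit of the ill-conditioned lower bound of Kong and Valiant (2018). Let the first $p-1$ covariates form a standard normal vector $X_-$, and let $X_p=b^TX_-+\eta Z$. Here $Z$ is standard normal and independent of $X_-$, and $b$ has the prior $N(0,I_{p-1})$.

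Condition on the first $p-1$ columns $\mathbf X_-$ of the design. Under either hypothesis, the last column and the responses are jointly normal. As $\eta\to0$, both covariance matrices tend to $\mathrm{diag}(\mathbf X_-\mathbf X_-^T,I_n)$, which is almost surely nonsingular. The two mixtures merge in total variation, so $K_n\le\log(10/9)$.

For $n\ge Cp$, reject when the uncentered squared multiple correlation exceeds 0.4. Under $H_0$ it has the $\mathrm{Beta}(p/2,(n-p)/2)$ law, so the level is at most $e^{-cn}$. Under $H_1$ it is at least the squared sample correlation with $Z$, so the power exceeds 0.9. Hence $K_n\ge cn$.

(b) The prior and the tests are adapted from Baraud (2002) and Collier, Comminges and Tsybakov (2017). Give $\gamma$ a uniformly chosen support of size $k$, with entries $\pm k^{-1/2}$. The comparison of hypergeometric and binomial laws (Hoeffding (1963)) and (A.9) yield
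$$K_n\le1+(k^2/p)\{\cosh(n/k)-1\}.$$
So $K_n\ge K$ requires $n\ge ck\log(1+\sqrt{pK}/k)$.

For the converse, let $w=\mathbf X^T\mathbf V/\|\mathbf V\|$. Under $H_0$ it is standard normal. Under $H_1$ its part orthogonal to $\gamma$ is standard normal, and $(\gamma^Tw)^2\ge n/4$ with probability at least 0.97 once $n\ge C$.

If $k^2\ge pK$, reject when $\|w\|^2-p>2\sqrt{pK}+2K$. This test has level $e^{-K}$, and it has power at least 0.9 when $n\ge C(K+\sqrt{pK})$.

If $k^2<pK$, put $\lambda=4\log(pK/k^2)$ and
$$T=\sum_j\{(w_j^2-\lambda)_+-E(e^2-\lambda)_+\},\qquad e\sim N(0,1).$$
For $0\le t\le1/8$, a second-order expansion bounds the null log moment generating function of $T$ by $Ct^2p\exp(-\lambda/4)=Ct^2k^2/K$. Taking $t=\min(1/8,K/k)$ shows that rejection when $T>C(k+K)$ has level $e^{-K}$.

Under $H_1$, the coordinates in the support contribute at least $(\gamma^Tw)^2-k(\lambda+1)$. The others contribute a centered sum with variance at most $Ck^2$. The power is therefore at least 0.9 when $n\ge C\{K+k(1+\lambda)\}$.

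In both cases, the sufficient sample size is of order $K+k\log(1+\sqrt{pK}/k)$. ∎
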